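# The nonparametric autoregression bootstrap of a random walk

Claude

*Autonomous unpublished manuscript*

The autoregression bootstrap generates a time series from kernel estimates of the conditional mean and variance. We determine what it generates when the $T$ observations form a random walk. We assume smooth, rapidly decreasing densities for the true and the resampled innovations, and a bandwidth $h\to0$ with $h\ge T^{-1/4+\delta}$. Stopped short of the sample extremes, the rescaled bootstrap series converges to a diffusion in a random environment built from the local time of the data. The limit contains one explicit constant $\kappa$, which comes from asymmetry of the innovations. If $\kappa=0$, the limit never leaves the observed range. Otherwise it reaches an end of that range in finite time, and the sign of $\kappa$ decides which end.

*Keywords:* bootstrap; diffusion in a random environment; kernel estimates; local time; nonparametric autoregression; unit root

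## 1. Introduction

Nonparametric autoregressions are often fitted to very persistent series, such as interest rates. Given $X_0,\dots,X_T$, the conditional mean and variance are estimated by

$$\hat m_h(x)=\frac{\sum_tK_h(x-X_t)X_{t+1}}{N(x)},\qquad \hat\sigma_h^2(x)=\frac{\sum_tK_h(x-X_t)X_{t+1}^2}{N(x)}-\hat m_h^2(x).$$

Here $K_h=h^{-1}K(\cdot/h)$, $N(x)=\sum_tK_h(x-X_t)$, and sums over $t$ run from $0$ to $T-1$. The *autoregression bootstrap* of Franke, Kreiss and Mammen (2002) uses such estimates $\tilde m,\tilde\sigma$ in the recursion

$$X^*_{t+1}=\tilde m(X_t^*)+\tilde\sigma(X_t^*)\varepsilon^*_{t+1}.\tag{1}$$

Under a contraction condition, they couple $X^*$ with a copy of the true process. Franke, Kreiss, Mammen and Neumann (2002) study the ergodic properties of $X^*$, and Krebs and Franke (2018) treat functional data. All three papers concern stationary series.

In this paper we ask which process (1) produces when the data are a random walk. The error of $\hat m_h$ is then small, but it resembles white noise, and its integral over the observed range is of order one. We show that $T^{-1/2}X^*_{\lfloor rT\rfloor}$ converges, given the data, to the diffusion formally described by

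$$\mathrm dY_r=\frac{\tfrac12L'(Y_r)+\chi(Y_r)+\kappa}{L(Y_r)}\,\mathrm dr+\mathrm dB_r.\tag{2}$$

Here $L$ is the local time of the Brownian limit of the data, $\chi$ is the signed indicator of the interval between the first and the last observation, and $\kappa$ is a constant. Neither $K$ nor $h$ appears in the limit.

For a linear autoregression with a unit root, the bootstrap has a random limit (Basawa *et al.* 1991; see also Cavaliere and Georgiev 2020). There the estimation error survives as a single random coefficient, whereas in (2) it survives as a whole random potential. Kernel estimates for integrated series were studied by Phillips and Park (1998), Karlsen and Tjøstheim (2001) and Duffy (2015). Their pointwise limit laws and uniform rates do not determine the effect of iterating the estimate $T$ times. Gao *et al.* (2009) resample under the random walk hypothesis, and Fernández (2024) resamples regeneration blocks of null recurrent chains. We know of no earlier scaling limit for (1) in this setting.

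Two features of (2) have precedents. The expression $(\frac12L'+\chi)/L$ is the formal maximum likelihood drift of a continuously observed diffusion; it results from removing the prior in equations (3.3)–(3.4) of Pokern *et al.* (2013). Diffusions in a rough potential go back to Brox (1986), and were obtained from walks in independent environments by Seignourel (2000) and Geng *et al.* (2024).

The term $\kappa/L$ is invisible in the continuous-time calculation. It is quadratic in the estimation error, and is akin to the Green function term in the low-disorder expansion of Sabot (2004). It turns out to decide the behaviour of the resample at the sample extremes.

Section 2 states the results and Section 3 evaluates $\kappa$ in examples. Proofs are given in Section 4.

## 2. Main results: the limit of the bootstrap process

### 2.1. Convergence to a diffusion

Let $\mathcal S$ be the Schwartz space of smooth functions whose derivatives of all orders decrease rapidly. We make the following assumptions.

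(A1) $X_0=0$ and $X_t=X_{t-1}+\varepsilon_t$. The $\varepsilon_t$ are i.i.d. with mean 0, variance 1, third moment $\mu_3$ and density $f\in\mathcal S$.

(A2) $K$ is a symmetric Lipschitz probability density supported by $[-1,1]$, with $K(0)>0$. Furthermore, $h\to0$ and $h\ge T^{-1/4+\delta}$ for some $\delta>0$.

(A3) Wherever $N(x)\ge T^{7/16}$, we have $\tilde m=\hat m_h$ and one of the following: $\tilde\sigma=\hat\sigma_h$ (case $\iota=1$), or $\tilde\sigma$ equals a statistic that is free of $x$ and tends to 1 in probability (case $\iota=0$). Elsewhere $\tilde m$ and $\tilde\sigma$ are arbitrary. The initial value is $X_0^*=X_{\lfloor r_0T\rfloor}$ for a fixed $r_0\in[0,1]$.

(A4) Given the data, the $\varepsilon^*_t$ are i.i.d. with mean 0, variance 1 and density $\tilde p\in\mathcal S$. For a non-random $q$, we have $\tilde p\to q$ in $\mathcal S$, in probability.

Condition (A2) admits $h\asymp T^{-1/5}$ and all the pilot bandwidths for $\tilde m$ in Section 2.5 of Franke, Kreiss and Mammen (2002). Unlike them, we use one bandwidth for both estimates and do not truncate the estimates inside the data range.

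Let $q_j$ be the $j$-fold convolution of $q$, and put

$$\kappa=-\sum_{j=1}^\infty\Big\{q_j'(0)+\iota\,\frac{\mu_3}{2j}\,q_j(0)\Big\}.\tag{3}$$

The series converges absolutely; see the end of Section 4.1. If $f$ and $q$ are symmetric, then $\kappa=0$.

Let $W$ be a Brownian motion on $[0,1]$, with minimum $w_-$, maximum $w_+$ and continuous occupation density $L$. By the first Ray–Knight theorem, $L>0$ on $(w_-,w_+)$. On this interval define

$$\chi(x)=1\{x\ge0\}-1\{x\ge W_1\},\qquad V(x)=\log L(x)+2\int_0^x\frac{\chi(y)+\kappa}{L(y)}\,\mathrm dy.$$

For a continuous function $V$, put $S(x)=\int_0^xe^{-V}$. The *diffusion with potential* $V$ is $Y=S^{-1}(Z)$, where $\mathrm dZ=S'(S^{-1}(Z))\,\mathrm dB$. It is unique in law up to its exit time and has generator $\frac12e^{-V}\partial_xe^V\partial_x$. This gives (2) its meaning. We take $B$ independent of $W$, and $Y_0=W_{r_0}$.

Let $W_T$ and $Y_T$ interpolate $X_t/\sqrt T$ and $X_t^*/\sqrt T$ linearly between the times $t/T$. For $\nu>0$, let $\Pi_T^\nu$ be the conditional law, given the data, of $Y_T$ stopped on leaving $(\min W_T+\nu,\max W_T-\nu)$. Let $\Pi^\nu$ be the conditional law, given $W$, of $Y$ stopped on leaving $(w_-+\nu,w_+-\nu)$. Both are random probability measures on $C[0,\infty)$, and we use the topology of weak convergence.

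**Theorem 1.** *Assume* (A1)–(A4). *Then, for every $\nu>0$,*

$$(W_T,\Pi_T^\nu)\to(W,\Pi^\nu)\quad\text{in distribution.}$$

*If $\kappa=0$, the same holds without stopping.*

For $\kappa\neq0$ we make no claim about the bootstrap path after it has reached the sample extremes, where (A3) leaves the recursion unspecified.

### 2.2. Behaviour at the sample extremes

**Theorem 2.** *The following statements hold for almost every $W$.*

(i) *If $\kappa=0$, then $Y$ never leaves $(w_-,w_+)$. It is positive recurrent, with invariant density proportional to $L(x)\exp\{2\int_0^x\chi/L\}$.*

(ii) *If $\kappa>0$, then $Y$ almost surely leaves $(w_-,w_+)$ in finite time, and does so at $w_+$.*

(iii) *If $\kappa<0$, the same is true with $w_-$ in place of $w_+$.*

To interpret this, assume (A1)–(A4) with $r_0=1$, so that $X^*$ is a simulated continuation of the data. Write $P^*$ for probability given the data. If $\kappa=0$, Theorems 1 and 2 give, for every fixed $\tau$,

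$$P^*\Big(\min_{s\le T}X_s<X_t^*<\max_{s\le T}X_s\ \text{ for all }t\le\tau T\Big)\to1\quad\text{in probability.}$$

Thus the bootstrap predicts no new record, although the true series sets a new maximum within the next $T$ steps with probability tending to $\frac12$.

If $\kappa>0$, consider the probability that $X^*$ comes within $\nu\sqrt T$ of the sample maximum before it comes that close to the minimum. It tends to one as $T\to\infty$ and then $\nu\to0$. For the true continuation, the corresponding conditional probability has the limit $(W_1-w_-)/(w_+-w_-)$. So the bootstrap creates a trend in a series that has none.

### 2.3. Nearly integrated series

The same limit arises for the discretized diffusion

$$X_t=X_{t-1}+T^{-1/2}\mu(T^{-1/2}X_{t-1})+\varepsilon_t,\qquad X_0=0.\tag{4}$$

**Theorem 3.** *Let $\mu$ be Lipschitz, and let $f$ in* (A1) *satisfy $\int f(e)\log\{f(e)/f(e+a)\}\,\mathrm de\le Ca^2$ for all real $a$. Apply to* (4) *a bootstrap procedure that satisfies* (A2)–(A4) *under* (A1). *Then Theorems 1 and 2 hold with $W$ replaced by the diffusion with drift $\mu$ and unit variance, started at 0.*

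The function $\mu$ does not enter the formula for $V$. In the limit, the true drift affects the resample only through the observed path.

### 2.4. Choice of the density $\tilde p$

For those $t$ with $N(X_t)\ge T^{7/16}$, put $\hat\varepsilon_{t+1}=\{X_{t+1}-\hat m_h(X_t)\}/\hat\sigma_h(X_t)^\iota$. Let $\tilde p$ be the Gaussian kernel density estimate of these residuals with bandwidth $1/\log T$, standardized to mean 0 and variance 1.

**Theorem 4.** *Under* (A1) *and* (A2), *this choice satisfies* (A4) *with $q=f$.*

## 3. Examples

Put $c_0=\zeta(3/2)/(2\sqrt{2\pi})\approx0.521$, where $\zeta$ is Riemann's zeta function.

*Normal bootstrap innovations.* Here $q_j(0)=(2\pi j)^{-1/2}$ and $q_j'(0)=0$, so $\kappa=-\iota c_0\mu_3$. With an estimated variance function, right-skewed data give a downward trend.

*Inverse Gaussian innovations.* Let $f=q$ be a standardized inverse Gaussian density, so that $\mu_3>0$. This family is closed under convolution powers, and its density formula gives $q_j(0)=(2\pi j)^{-1/2}$ and $q_j'(0)=-\mu_3q_j(0)/(2j)$. Hence $\kappa=(1-\iota)c_0\mu_3$. The homoscedastic bootstrap trends upwards, and estimating the variance function removes the trend exactly.

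*Nearly normal innovations.* That cancellation is special. Let $g$ be smooth, odd and compactly supported, with $\int xg=\int x^3g=0$. Let $f=q$ be the standard normal density plus $\eta g(\cdot/\eta)$, for small $\eta>0$. Then $\mu_3=0$, and the characteristic function is $\psi(k)=e^{-k^2/2}+i\omega(k)$ with $|\omega(k)|\le C\eta^2\min(|\eta k|^5,|\eta k|^{-2})$. For either value of $\iota$,

$$|\kappa+g'(0)|=\Big|\frac1{2\pi}\int k\operatorname{Im}\frac{\psi^2}{1-\psi}\,\mathrm dk\Big|\le C\int\frac{|k\omega|\,(e^{-k^2/2}+|\omega|)}{\min(1,k^4)}\,\mathrm dk=O(\eta^2).$$

Thus $\kappa$ can be large and of either sign, even for densities that are uniformly close to the normal and have zero skewness.

## 4. Proofs

Put $n=\sqrt T$ and $\mu_K=\int y^2K(y)\,\mathrm dy$, and assume $h\le1$. Apart from the estimates and residuals above, a hat denotes the Fourier transform $\hat g(k)=\int e^{iky}g(y)\,\mathrm dy$. We write $\phi=\hat f$ and $A[\Phi](x)=\int A(y)\Phi(x+y)\,\mathrm dy$.

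### 4.1. Proof of Theorem 1

By Skorokhod embedding, we may construct the samples, one for each $T$, so that $\sup|W_T-W|=O_P(T^{-1/5})$. We show that $\Pi_T^\nu\to\Pi^\nu$ in probability.

Lemmas 4.1 and 4.2 control products of additive functionals of the walk. Lemma 4.3 applies them to the estimation errors, and Lemma 4.4 turns the result into an invariance principle. The underlying devices, martingale approximation through a Poisson equation and harmonic coordinates, are classical.

Write $Z\prec a$ if $\|Z\|_{L^p}=O(n^{\delta'}a)$ for all $p<\infty$ and $\delta'>0$. Put $k_h=h^{-1}1_{[-h,h]}$. A sequence of functions $\varphi=\varphi_T(y,e)$ is *admissible* if, for every $p$,

$$|\varphi(y,e)|\le C_p(1+|e|)^{C_p}\{k_h(y)+k_h(y-e)+(1+|y|)^{-p}\},$$

and if $\varphi$ is Lipschitz in $y$ with constant $Cn^C(1+|e|)^C$. If $\varphi_1$ and $\varphi_2$ are admissible, so is $h\varphi_1\varphi_2$. Put

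$$\bar\varphi(y)=\mathrm E\varphi(y,\varepsilon_1),\qquad\varphi_t(x)=\varphi(x-X_t,\varepsilon_{t+1}).$$

If $\varphi$ is admissible and $\int\bar\varphi=0$, we call $F=\sum_t\varphi_t$ a *field*.

For a field, $f*\bar\varphi$ is bounded in $\mathcal S$ and has integral zero. Hence $-ik\phi\hat{\bar\varphi}/(1-\phi)$ is bounded in $\mathcal S$. Let it be the transform of $\Psi_0'$, where $\Psi_0(-\infty)=0$. Then $\Psi_0$ is uniformly bounded, and $\Psi=\bar\varphi+\Psi_0$ solves $\Psi-f*\Psi=\bar\varphi$. The function

$$d(y,e)=\varphi(y,e)+\Psi(y-e)-\Psi(y)$$

is admissible, with $\bar d=0$. Therefore $M_t=\sum_{j<t}d_j$ is a martingale for the filtration $(\mathcal F_t)$ of the walk, and

$$F=M_T+R,\qquad R(x)=\Psi(x)-\Psi(x-X_T).\tag{5}$$

The transform of $d$ in $y$ is

$$\hat d(k,e)=\hat\varphi(k,e)+\hat{\bar\varphi}(k)\,\frac{e^{ike}-1}{1-\phi(k)},\qquad k\ne0.\tag{6}$$

For two fields, put $\langle F_1,F_2\rangle=\int\mathrm E\,d_1(y,\varepsilon_1)d_2(y,\varepsilon_1)\,\mathrm dy$. Finally, let

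$$\Lambda(x)=\sum_t(K_h*f)(x-X_t),\qquad\lambda=\Lambda/n.$$

**Lemma 4.1.** *Let $1\le\ell\le n$. The following bounds hold for fields, with the supremum taken over $|x|\le n^2$ and over intervals $I\subset[-n^2,n^2]$ of length at most $\ell$:*

$$F(x)\prec\sqrt{n/h},\qquad\int_IF\prec\sqrt{n\ell},\tag{7}$$

$$\int_I\{F_1F_2-\langle F_1,F_2\rangle\Lambda\}\prec n\sqrt{\ell/h},\tag{8}$$

$$\int_IF_1F_2F_3\prec n^{3/2}/h\qquad(\ell=1).\tag{9}$$

**Proof.** By the Lipschitz condition, suprema reduce to maxima over polynomially many points. These do not affect $\prec$, so we may fix $x$, $I$ and the time index.

The density of $X_t$ is $O(t^{-1/2})$. For $g\ge0$, the Markov property therefore gives

$$\mathrm E\Big\{\sum_{t\le T}g(x-X_t)\Big\}^p\le p!\,(\|g\|_\infty+Cn\|g\|_1)^p.$$

Since $\max_t|\varepsilon_t|\prec1$, every admissible $\varphi$ satisfies

$$\sum_t|\varphi_t(x)|\prec n,\qquad\sum_t\varphi_t(x)^2\prec n/h,\qquad\sum_t\Big(\int_I|\varphi_t|\Big)^2\prec n\ell.\tag{10}$$

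Burkholder's inequality gives (7) for $M_t$, uniformly in $t$. In (5) we have $|R|\le C/h$ and $\int_I|R|\le C\ell$. This proves (7), and shows that $F_i$ may be replaced by $M_{i,T}$ in (8) and (9).

For (8), write

$$M_{1,T}M_{2,T}=\sum_t(M_{1,t}d_{2,t}+M_{2,t}d_{1,t})+\sum_td_{1,t}d_{2,t}.$$

The integral of the first sum is a martingale, and is $\prec\sqrt{n/h}\sqrt{n\ell}$ by (10). The function $h\{\sum_td_{1,t}d_{2,t}-\langle F_1,F_2\rangle\Lambda\}$ is itself a field. By (7), the remaining contribution is $\prec\sqrt{n\ell}/h\le n\sqrt{\ell/h}$.

For (9), expand the increments of $M_{1,t}M_{2,t}M_{3,t}$. The terms with one factor $d$ form martingales and contribute $\prec(n/h)\sqrt n$. Those with three factors contribute $\prec n/h^2\le n^{3/2}/h$. For the terms with two factors it suffices to prove

$$\sum_t\int_IM_{1,t}\,\pi_t\prec n^{3/2},\qquad\text{where }\pi=hd_2d_3.$$

The term $t=0$ vanishes, and replacing $M_{1,t}$ by $M_{1,t-1}$ costs $\prec n/h\le n^{3/2}$. With $g=f*\bar\pi$, decompose

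$$\pi_t(x)=\{\pi_t(x)-\bar\pi(x-X_t)\}+\{\bar\pi(x-X_t)-g(x-X_{t-1})\}+g(x-X_{t-1}).$$

The two braces are martingale differences given by admissible functions, and they contribute $\prec\sqrt{n/h}\sqrt n$. In the last term we integrate by parts. Integrals of $M_{1,t-1}$ over subintervals of $I$ are $\prec\sqrt n$, and (10) applies to $g$ and $g'$. The contribution is thus $\prec n^{3/2}$. □

Let $I_T=[-n\log n,n\log n]$.

**Lemma 4.2.** *We have $\sup_x|\lambda(nx)-L(x)|\to0$ in probability, and $\lambda'\prec n^{-1/2}$ on $I_T$. Let $\gamma$ be bounded, with a bounded continuous derivative. Then, uniformly over intervals $I\subset I_T$,*

$$\frac1{n^2}\int_I\gamma(\lambda)\{F_1F_2-\langle F_1,F_2\rangle\Lambda\}\prec(nh^2)^{-1/4},\qquad\frac1{n^3}\int_I\gamma(\lambda)F_1F_2F_3\prec(nh^2)^{-1/2}.\tag{11}$$

**Proof.** Both $\Lambda'$ and $\Lambda''$ are fields. Apply (7) to them and use the identity $\Lambda'(x)=\int_x^{x+1}\{\Lambda'(y)-\int_x^y\Lambda''\}\,\mathrm dy$. This gives

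$$\lambda'\prec n^{-1/2},\qquad\lambda(x)-\lambda(x')\prec\sqrt{\ell/n}\quad\text{for }|x-x'|\le\ell.\tag{12}$$

Let $\tau_\ell$ be the triangular density on $[-\ell,\ell]$, and take $\ell=n^{9/10}$. By (12), $\lambda-\tau_\ell*\lambda\to0$ uniformly on $I_T$. Since $\tau_\ell$ has Lipschitz constant $\ell^{-2}$, the embedding gives

$$\sup_x|(\tau_\ell*\lambda)(nx)-(\tau_{\ell/n}*L)(x)|=O_P(n\ell^{-2}n^{3/5})=o_P(1).$$

Outside $I_T$, $\lambda$ is uniformly $o_P(1)$. The first claim now follows from the continuity of $L$.

Integration by parts shows that the integral bounds of Lemma 4.1 with $\ell=1$ persist when the weight $\gamma(\lambda)$ is inserted. Summing (9) over unit intervals gives the second part of (11).

For the first part, divide $I$ into blocks of length at most $\ell=\sqrt n$, and freeze $\gamma(\lambda)$ on each block. By (8), the frozen terms sum to $\prec n^2(\ell h)^{-1/2}$. By (12), the error in the weight and its derivative are $\prec\sqrt{\ell/n}$. Integrating by parts on each unit interval, we find that this error contributes $\prec n\cdot\sqrt{\ell/n}\cdot nh^{-1/2}$. Both bounds equal $n^2(nh^2)^{-1/4}$. □

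We now turn to the estimation errors. Fix $\eta>0$ and a smooth $\theta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\eta]$ and equals 1 on $[2\eta,\infty)$. Put $\gamma_j(u)=\theta(u)u^{-j}$ and $G(u)=\int_0^u\gamma_1$. Let $\sigma_T=(1+h^2\mu_K)^{1/2}$ if $\iota=1$, and let $\sigma_T$ be the statistic in (A3) if $\iota=0$. Define

$$b(x)=\theta(\lambda(x))\{\tilde m(x)-x\},\qquad s(x)=\theta(\lambda(x))\{\tilde\sigma(x)/\sigma_T-1\}.$$

Put $a=n^{\delta/2}(nh)^{-1/2}$ and $c=n^{(\delta-1)/2}$. By (A2),

$$a^2\le c\le a\to0,\qquad na^2c\le n^{-\delta/2}.$$

**Lemma 4.3.** *On events whose probability tends to one, $b,s=O(a)$ and $\int_Ib=O(c)$, uniformly in $x$ and in intervals with $|I|\le1$. Let $A_T\in\mathcal S$ be random, with $A_T\to A$ in $\mathcal S$ in probability. Then, uniformly in $x$ and in probability,*

$$2\int_0^{nx}b\to G(L(x))-G(L(0))+2\int_0^x\gamma_1(L)\chi,\tag{13}$$

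$$\int_0^{nx}b\,A_T[b]\to A(0)\int_0^x\frac{\theta(L)^2}{L},\qquad\int_0^{nx}s\,A_T[b]\to\frac{\iota\mu_3}2A(0)\int_0^x\frac{\theta(L)^2}L.\tag{14}$$

**Proof.** *Expansion.* Let $J$ and $H$ be the fields given by $K_h(y)(e-y)$ and $K_h(y)\{(e-y)^2-1-h^2\mu_K\}$. The difference $\Delta=N-\Lambda$ is also a field, and

$$\hat m_h(x)-x=J/N,\qquad\hat\sigma_h^2=1+h^2\mu_K+H/N-J^2/N^2.\tag{15}$$

All $O$-terms in this proof hold uniformly on events whose probability tends to one. On such events $J$, $H$ and $\theta(\lambda)$ vanish outside $I_T$, and $N\ge\eta n/2$ wherever $\lambda\ge\eta$. Writing $\gamma_j$ for $\gamma_j(\lambda)$, we obtain from (7)

$$b=\frac{\gamma_1J}n-\frac{\gamma_2J\Delta}{n^2}+\frac{\gamma_3J\Delta^2}{n^3}+O(a^4),\qquad s=\frac{\iota\gamma_1H}{2\sigma_T^2n}+O(a^2).\tag{16}$$

The first assertions of the lemma follow.

*Proof of* (13). Let $g_h(y)=-yK_h(y)$. Since $g_h/h$ defines a field, the construction of $d$ gives

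$$d_J=K_h(y)e+g_h(y-e)+O(h),\qquad d_\Delta=K_h(y-e)-(K_h*f)(y).$$

As $\bar d_J=0$ and $K$ is symmetric,

$$\langle J,\Delta\rangle=\mathrm E\{\varepsilon_1(K_h*K_h)(\varepsilon_1)\}+\int g_hK_h+O(h)=O(h).\tag{17}$$

By (11) and $\int\Lambda=n^2$, only the first term of $b$ in (16) contributes to (13).

To treat that term, put

$$\varphi_0(y,e)=\int_{-\infty}^y\big[K_h(z)(e-z)-1\{z\ge0\}+1\{z\ge e\}\big]\,\mathrm dz.$$

This function vanishes for $|y|>|e|+h$ and is admissible. Its integral in $y$ is $e^2/2+h^2\mu_K$. With $\alpha_h=\frac12+h^2\mu_K$, the function $\varphi_0-\alpha_hK_h*f$ therefore defines a field $D$. The indicators telescope, so that

$$J=\chi_T+\alpha_h\Lambda'+D',\qquad\chi_T(x)=1\{x\ge0\}-1\{x\ge X_T\}.$$

The first two summands produce the right-hand side of (13). For the third, integration by parts, (7) and (11) give

$$\frac1n\int_0^{nx}\gamma_1(\lambda)D'=-\langle D,\Lambda'\rangle\,\frac1{n^2}\int_0^{nx}\gamma_1'(\lambda)\Lambda+o_P(1).$$

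It remains to show that $\langle D,\Lambda'\rangle\to0$.

The right-hand side of (6) vanishes for the function $1\{y\ge0\}-1\{y\ge e\}$. Hence $-ik\hat d_D=\hat d_J-\alpha_h\hat d_{\Lambda'}$. For fixed $k\ne0$ we have $\hat d_J\to e$, and

$$\hat d_{\Lambda'}=\hat K(hk)z(k,e),\qquad z(k,e)=-ik\phi(k)\,\frac{e^{ike}-\phi(k)}{1-\phi(k)}.$$

Moreover, $|\hat d_D|\le C(1+|e|)^C$ and $|z|\le C(1+|e|)/(1+k^2)$. Plancherel's formula and dominated convergence yield

$$\langle D,\Lambda'\rangle\to\frac1{2\pi}\int\frac{\mathrm E\{\varepsilon_1z(k,\varepsilon_1)\}-\frac12\mathrm E|z(k,\varepsilon_1)|^2}{ik}\,\mathrm dk=\frac1{2\pi i}\,\mathrm{p.v.}\!\int\{\phi+\log(1-\phi)\}'\,\mathrm dk.$$

Here we used that $\mathrm E|z|^2$ is even and that $\mathrm E\{\varepsilon_1z\}=-k\phi\phi'/(1-\phi)$. The principal logarithm is well defined because $\operatorname{Re}(1-\phi)>0$ for $k\ne0$. The last integral vanishes, since $\phi\to0$ at infinity and $\{1-\phi(k)\}/\{1-\phi(-k)\}\to1$ as $k\to0$. This proves (13).

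*Proof of* (14). By (8), (16) and (17), integrals of $b-\gamma_1J/n$ over intervals of length at most 1 are $O(ac)$. Also $\gamma_1(\lambda)$ has Lipschitz constant $O(c)$. Integration by parts gives

$$A_T[b]=\gamma_1A_T[J]/n+O(ac),\qquad A_T[J]/n=O(c).$$

Consequently, up to errors $O(a^2c)$ that vanish outside $I_T$,

$$b\,A_T[b]=\frac{\gamma_1^2J\,A_T[J]}{n^2},\qquad s\,A_T[b]=\frac{\iota\gamma_1^2H\,A_T[J]}{2\sigma_T^2n^2}.$$

For a fixed $A\in\mathcal S$, $A[J]$ is a field with martingale function $A[d_J]$. Up to $h$ times admissible functions, $d_J=K_h(y)e$ and $d_H=K_h(y)(e^2-1)$. Hence

$$\langle J,A[J]\rangle=A(0)+O(h),\qquad\langle H,A[J]\rangle=\mu_3A(0)+O(h),$$

with constants bounded by a multiple of $\|A\|_\infty+\|A'\|_\infty$. Thus (14) follows from Lemma 4.2, provided that (11) remains valid, as an $o_P(1)$ bound, for the random function $A_T$.

Let $Z_T(A)$ be the supremum over $I$ of the modulus of the first expression in (11), with $\gamma=\gamma_1^2$, $F_1\in\{J,H\}$ and $F_2=A[J]$. For each $T$, $\mathrm EZ_T$ is a continuous seminorm on $\mathcal S$. For each $A$, $n^{\delta/2}\mathrm EZ_T(A)$ is bounded in $T$. By the Banach–Steinhaus theorem, $\mathrm EZ_T(A)\le n^{-\delta/2}\|A\|$ for one continuous seminorm $\|\cdot\|$.

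Now expand $A_T$ in the Hermite functions $\mathfrak h_j$. The numbers $\|\mathfrak h_j\|$ grow polynomially, while for every $p$ the coefficients of $A_T$ are $O_P(1)(1+j)^{-p}$, uniformly in $j$. For large $p$ we get

$$Z_T(A_T)\le O_P(1)\sum_j(1+j)^{-p}Z_T(\mathfrak h_j)=o_P(1).\qquad\square$$

The next lemma concerns non-random coefficients. For a probability density $p\in\mathcal S$ with mean zero and $\psi=\hat p$, define $\Gamma,\Xi,\Theta$ by

$$\hat\Gamma(k)=\frac{k^2\psi(k)}{1-\psi(k)},\qquad\hat\Xi(k)=\frac{k\psi'(k)}{1-\psi(k)},\qquad\hat\Theta(k)=\hat\Gamma(k)\,\frac{\hat\Gamma(0)-\hat\Gamma(-k)}{ik}.$$

The function $(1-\psi)/k^2$ is smooth and has no zeros. Hence $\Gamma,\Xi,\Theta$ belong to $\mathcal S$ and depend continuously on $p$. If $p$ has variance 1, then $\hat\Gamma(0)=2$.

**Lemma 4.4.** *Let $p=p_T$ be probability densities with mean zero that converge to $q$ in $\mathcal S$. Let $b,s$ be measurable functions with $b,s=O(a)$ and $\sup_{|I|\le1}|\int_Ib|=O(c)$. Suppose that*

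$$V^0_T(x)=\hat\Gamma(0)\int_0^x(b+s\,\Xi[b])-\int_0^xb\,\Theta[b]$$

*satisfies $V_T^0(n\,\cdot)\to V_\infty$ uniformly, where $V_\infty$ is bounded and continuous. Let*

$$\xi_{t+1}=\xi_t+b(\xi_t)+\{1+s(\xi_t)\}e_{t+1},\qquad\xi_0/n\to y_0,$$

*where the $e_t$ are i.i.d. with density $p$. Then $\xi_{\lfloor rT\rfloor}/n$ converges weakly to the diffusion with potential $V_\infty$ started at $y_0$.*

**Proof.** We construct a function that is nearly harmonic for $\xi$. Put $\beta_1=\Gamma[b]$ and $\omega=\Xi[b]$. Both are $O(c)$, by integration by parts. Put

$$\beta_2(x)=\Gamma[s\omega](x)-\int\Gamma(y)\,b(x+y)\int_0^y\beta_1(x+z)\,\mathrm dz\,\mathrm dy=O(ac),$$

and let $V_T(x)=\int_0^x(\beta_1+\beta_2)$. In this integral, substitute $x+y$ for the variable of integration. The boundary terms are $O(a)$, and

$$\int\Gamma(y)\int_{-y}^0\beta_1(x+z)\,\mathrm dz\,\mathrm dy=\Theta[b](x),$$

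as a comparison of Fourier transforms shows. Hence $V_T=V_T^0+O(a)$, and $V_T$ is uniformly bounded. Define

$$v=e^{-V_T},\qquad u(x)=\int_0^xv,\qquad\Phi=v\,(b+s\omega),\qquad U=u+\Phi.$$

We have $u''=-v(\beta_1+\beta_2)=O(c)$, and

$$v(x+y)=v(x)\Big\{1-\int_0^y\beta_1(x+z)\,\mathrm dz+O\big(ac(1+y^2)\big)\Big\}.$$

Inserting this expansion in $\Gamma[\Phi]$ and $\Xi[\Phi]$ gives

$$\mathcal E:=u''+\Gamma[\Phi]=O(a^2c),\qquad\Xi[\Phi]=v\omega+O(ac).\tag{18}$$

Let $Q(x,\sigma)=\mathrm EU(x+\sigma e_1)$. Integrals of $\Phi$ over intervals of length at most 1 are $O(c)$. Since also $u''=O(c)$, all second derivatives of $Q$ are $O(c)$ for $\sigma\in[\frac12,2]$.

Taylor's formula with integral remainder gives

$$\mathrm Eu(x+e_1)=u(x)+\rho_0[u''](x),\qquad\mathrm E\{e_1u'(x+e_1)\}=\rho_1[u''](x),$$

where $\hat\rho_0=(1-\psi)/k^2$ and $\hat\rho_1=-\psi'/k$. Explicitly, $\rho_0(y)=\mathrm E(e_1-y)^+$ for $y\ge0$ and $\rho_0(y)=\mathrm E(y-e_1)^+$ for $y<0$. So $\rho_0$, $\rho_0'$ and $\rho_1$ are bounded in $L^1$.

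The $\sigma$-derivative at $\sigma=1$ of the density of $\sigma e_1$ has transform $k\psi'$. The identities $\hat\rho_0\hat\Gamma=\psi$ and $k\psi'-\hat\rho_1\hat\Gamma=\hat\Xi$ therefore yield

$$Q(\cdot,1)=u+\rho_0[\mathcal E],\qquad\partial_\sigma Q(\cdot,1)=\rho_1[\mathcal E]+\Xi[\Phi].$$

By (18), at $\sigma=1$ we have $Q=u+O(a^2c)$, $\partial_xQ=v+O(a^2c)$ and $\partial_\sigma Q=v\omega+O(ac)$. Consequently

$$\mathrm E\{U(\xi_{t+1})\mid\xi_t=x\}=Q\big(x+b(x),1+s(x)\big)=U(x)+O(a^2c).$$

Over $O(T)$ steps, the accumulated drift of $Z_t=U(\xi_t)/n$ is thus $O(na^2c)=o(1)$. Furthermore,

$$n(Z_{t+1}-Z_t)=v(\xi_t)e_{t+1}+O\big(a(1+e_{t+1}^2)\big).$$

Let $S_\infty(x)=\int_0^xe^{-V_\infty}$. Then $U(n\,\cdot)/n\to S_\infty$ locally uniformly. The increments of $Z$ have fourth moments $O(T^{-2})$, and their conditional variances are $T^{-1}\{S_\infty'(S_\infty^{-1}(Z_t))^2+o(1)\}$, locally uniformly in $Z_t$.

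The limiting variance function is continuous, bounded and bounded away from zero, so its martingale problem is well posed. By the diffusion approximation theorem (Ethier and Kurtz 1986, Theorem 7.4.1), $Z_{\lfloor rT\rfloor}$ converges to the solution. Applying $S_\infty^{-1}$ proves the lemma. □

We now complete the proof of Theorem 1. For $p=q$, Fourier inversion gives

$$\Xi(0)=\frac1{2\pi}\sum_{j\ge1}\int\frac kj(\psi^j)'\,\mathrm dk=-\sum_{j\ge1}\frac{q_j(0)}j,\qquad\Theta(0)=\frac1\pi\int k\operatorname{Im}\frac\psi{1-\psi}\,\mathrm dk=2\sum_{j\ge1}q_j'(0).$$

In the second formula, the odd function $|\hat\Gamma(k)|^2/k$ has dropped out of the principal value. The series converge absolutely and the interchanges are valid, because $|k\psi'|/(1-|\psi|)$ and $|k\operatorname{Im}\psi|/(1-|\psi|)^2$ are integrable. Thus $\iota\mu_3\Xi(0)-\Theta(0)=2\kappa$.

Take $b,s$ from Lemma 4.3, let $p_T$ be the conditional density of $\sigma_T\varepsilon_1^*$, and put $\xi_0=X_0^*$. Every subsequence has a further subsequence along which the hypotheses of Lemma 4.4 hold almost surely, with

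$$V_\infty(x)=G(L(x))-G(L(0))+2\int_0^x\frac{\theta(L)\chi+\kappa\,\theta(L)^2}L.$$

Consider the event that $L>2\eta$ on $[w_-+\nu/2,w_+-\nu/2]$. Its probability tends to one as $\eta\to0$. On this event $V_\infty-V$ is constant on that interval. Moreover, for large $T$ the stopped versions of $\xi$ and $X^*$ coincide when they are driven by the same innovations.

The limit diffusion crosses a level immediately after hitting it. So the exit time and the stopped path are almost surely continuous functions of the path and the endpoints. This proves the first statement.

If $\kappa=0$, Theorem 2(i) shows that the probability of stopping before any fixed time tends to zero with $\nu$. The second statement follows. □

### 4.2. Proof of Theorem 2

We first show that $\mathcal A(x)=\int_0^x\mathrm dy/L(y)$ tends to $\pm\infty$ as $x\to w_\pm$. By symmetry it suffices to consider $w_+$.

Choose a rational $y\in(\max(0,W_1),w_+)$. Between the last visit to $(y+w_+)/2$ and time 1, the local time at $y$ increases, and so passes through a rational value $z$. Near $w_+$, $L$ agrees with the local time profile at the moment when this value is reached.

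For fixed $y$ and $z$, the second Ray–Knight theorem (Revuz and Yor 1999, Chapter XI) states that this profile above $y$ solves $\mathrm d\mathcal L=2\sqrt{\mathcal L}\,\mathrm dB$, started at $z$. Until absorption at zero,

$$\mathrm d\log\mathcal L=2\mathcal L^{-1/2}\,\mathrm dB-2\mathcal L^{-1}\,\mathrm dx.$$

If $\int\mathrm dx/\mathcal L$ were finite up to absorption, $\log\mathcal L$ would have a finite limit there, which is impossible. There are only countably many pairs $(y,z)$, so the claim follows.

Near either endpoint $\chi=0$, and therefore $\mathrm dS=Ce^{-2\kappa\mathcal A}\,\mathrm d\mathcal A$ with $C>0$.

If $\kappa=0$, then $S(w_\pm)=\pm\infty$, so $Y$ is recurrent and does not exit. The speed density is proportional to $e^V$, which is integrable. This proves (i).

If $\kappa>0$, then $S(w_-)=-\infty$ and $S(w_+)<\infty$. Near $w_+$,

$$\{S(w_+)-S(x)\}e^{V(x)}=L(x)/(2\kappa),$$

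which is integrable. By Feller's test (Karatzas and Shreve 1991, Section 5.5.C), these three facts imply exit at $w_+$ in finite time. This proves (ii), and (iii) follows by reflection. □

### 4.3. Proof of Theorem 3

Let $P_T$ and $Q_T$ be the laws of the sample under (A1) and (4). By the chain rule and Gronwall's inequality, the relative entropy of $Q_T$ with respect to $P_T$ is at most

$$CT^{-1}\sum_t\mathrm E_{Q_T}\mu(X_t/n)^2=O(1).$$

Hence $(W_T,\Pi_T^\nu)$, being tight under $P_T$, is tight under $Q_T$. Relative entropy does not increase under measurable maps, and it is jointly lower semicontinuous. Every limit law under $Q_T$ is therefore absolutely continuous with respect to the limit law in Theorem 1.

The latter is carried by the graph of the measurable map $W\mapsto\Pi^\nu$, and so is every limit law under $Q_T$. Its first marginal is the law of the diffusion with drift $\mu$, because (4) is an Euler scheme for that diffusion. This identifies the limit. The unstopped case is identical, and Theorem 2 carries over by absolute continuity. □

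### 4.4. Proof of Theorem 4

Put $\varepsilon_t^\circ=\varepsilon_t(1+h^2\mu_K)^{-\iota/2}$. Since $\sqrt{n/h}\le n^{3/4}$, (7) and (15) show that $|\hat\varepsilon_{t+1}-\varepsilon^\circ_{t+1}|=O_P(n^{-1/9})$, uniformly over the retained indices.

Choose $c_1>0$ with $K\ge c_1$ on $[-c_1,c_1]$, and cover the data by $O_P(n/h)$ intervals of length $c_1h$. An interval that contains a discarded $X_t$ contains at most $hn^{7/8}/c_1$ observations. Hence the discarded fraction is $O_P(n^{-1/8})$.

Each Schwartz seminorm of the Gaussian kernel with bandwidth $1/\log T$, centred at a residual or at an $\varepsilon_t^\circ$, is $O_P(n^{\delta'})$ for every $\delta'>0$, uniformly in $t$. In each seminorm, the residual density estimate therefore differs by $o_P(1)$ from the estimate based on $\varepsilon_1^\circ,\dots,\varepsilon_T^\circ$.

The mean of the latter tends to $f$ in $\mathcal S$. Its variance in each polynomially weighted $L^2$ Sobolev norm is $O(T^{-1}\log^CT)$, and these norms generate the topology of $\mathcal S$. Finally, standardization is continuous at $f$. □
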